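# A SHORT PROOF OF THE GLIVENKO-CANTELLI THEOREM FOR EXCHANGEABLE BOOTSTRAPS AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

Wellner (1999) showed, for exchangeable weights satisfying negligibility, non-degeneracy and second moment conditions, that the bootstrap uniform law of large numbers holds for almost every data sequence exactly when the class of functions is Glivenko-Cantelli with integrable centered envelope. We give a short proof of both implications, without symmetrization or measurability restrictions on the class. It rests on Jensen's inequality, Fubini's theorem, and the strong law for real U-statistics. The second moment condition on the weights turns out to be unnecessary.

AMS subject classifications: Primary: 60F15, 60F17; secondary 62G09.
Keywords and phrases: bootstrap, converse, envelope function, exchangeable weights, Glivenko-Cantelli theorem, U-statistics.

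## 1 Introduction

Giné and Zinn (1990) characterized the classes of functions for which Efron's bootstrap obeys a uniform law of large numbers almost surely. Exchangeably weighted bootstraps, which include Efron's, were studied by Mason and Newton (1992) and Praestgaard and Wellner (1993). For these, the sufficiency half of the characterization is Lemma 3.6.16 of Van der Vaart and Wellner (1996), and the full equivalence is Theorem 3.3 of Wellner (1999).

In those works sufficiency comes from a multiplier inequality for exchangeable weights and a reverse martingale argument for averages over random subsamples. For necessity, the main labor is to show that the envelope is integrable. Wellner symmetrizes with a second sample and random signs, applies Lévy's inequality, introduces a random permutation to isolate the largest observation, and then uses the Paley-Zygmund inequality, which calls for bounded second moments of the weights. A symmetrized lower bound for the weighted process finishes his proof.

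Here two observations replace this machinery.

* For sufficiency, draw a *fixed* number $k$ of points from the bootstrap measure. Unless an index repeats, they form a uniformly chosen subsample. Jensen's inequality therefore bounds the mean bootstrap deviation by a single U-statistic and a small error.
* For integrability, vary only the *last* observation. The values of $X_n$ for which the bootstrap behaves well form a set of diameter $O(n)$. If $X_n$ eventually always falls in this set, the envelope has a first moment.

The remaining step is an inequality of Fromont (2007), for which we include the short proof.

Section 2 contains these three lemmas, and Section 3 deduces the theorem. Section 4, which is not needed for the theorem, notes that the integrability lemma also gives Wellner's partial converse in the Donsker case.

## 2 Weighted sums: two bounds and an integrability lemma

Let $\mathcal F$ be a class of measurable real functions on a probability space $(\mathcal X,\mathcal A,P)$, and write $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|\in[0,\infty]$. We work on the product space $(\mathcal X^\infty\times\mathcal Z,\,P^\infty\times Q)$. The observations $X_1,X_2,\ldots$ are the coordinates of $\mathcal X^\infty$, and the weights are measurable functions of $z\in\mathcal Z$. The symbols $P_W$ and $E_W$ refer to $Q$, with the data held fixed. Throughout we assume:

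**A1.** $(W_{n1},\ldots,W_{nn})$ is exchangeable for every $n$.

**A2.** The $W_{ni}$ are non-negative and $\sum_{i=1}^nW_{ni}=n$.

Put $\xi_{ni}=W_{ni}-1$ and

$$
\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad
\widehat{\mathbb P}^W_n=\frac1n\sum_{i=1}^nW_{ni}\delta_{X_i},\qquad
T_n=\|\widehat{\mathbb P}^W_n-\mathbb P_n\|=\frac1n\Big\|\sum_{i=1}^n\xi_{ni}\delta_{X_i}\Big\|.
$$

By A1 and A2, $E\xi_{ni}=0$, so that

$$
E\xi_{ni}^+=E\xi_{ni}^-=\tfrac12E|\xi_{n1}|. \tag{1}
$$

For a possibly non-measurable map $S$, the cover $S^*$ is a measurable function with $S^*\ge S$ everywhere, which is almost surely below every other such function. Also $S_*=-(-S)^*$, and $E^*S=ES^*$ for $S\ge0$. Covers are taken jointly in data and weights. If $S\le t$ on a measurable set, then $S^*\le t$ almost surely on that set. If $S$ depends on only some of the coordinates, its cover can be computed on those coordinates (Van der Vaart and Wellner (1996), Section 1.2). In particular, we take $T_n^*$ to be a function of $(X_1,\ldots,X_n,z)$.

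In the first two lemmas we suppose that

$$
\mathcal F\subset\mathcal L_1(P)\quad\text{and}\quad\|\delta_x-P\|\le G(x)\ \text{ for all }x,\quad\text{where $G$ is measurable and }PG<\infty. \tag{2}
$$

This is the meaning of the condition $P^*\|f-Pf\|_{\mathcal F}<\infty$. Let $H_k(X_1,\ldots,X_k)=\|\mathbb P_k-P\|^*$. By taking a minimum, we may assume that $H_k(x_1,\ldots,x_k)\le k^{-1}\sum_jG(x_j)$ everywhere. Let $U_{n,k}$ be the average of $H_k(X_{i_1},\ldots,X_{i_k})$ over all $k$-tuples of distinct indices in $\{1,\ldots,n\}$.

**Lemma 2.1** *(Upper bound). If A1, A2 and (2) hold, then for $k\le n$, almost surely,*

$$
E_WT_n^*\le 2U_{n,k}+\binom k2E\Big(\max_{i\le n}\frac{W_{ni}}n\Big)\,\mathbb P_nG .
$$

**Proof** Given the weights, draw indices $I_1,\ldots,I_k$ independently, each equal to $i$ with probability $W_{ni}/n$. Write $E_I$ for the average over these draws. Then $\widehat{\mathbb P}_n^W=E_I\,k^{-1}\sum_j\delta_{X_{I_j}}$. Likewise, $\mathbb P_n$ is the average of $k^{-1}\sum_j\delta_{X_{i_j}}$ over tuples of distinct indices. By convexity,

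$$
T_n\le\|\widehat{\mathbb P}_n^W-P\|+\|\mathbb P_n-P\|\le E_IH_k(X_{I_1},\ldots,X_{I_k})+U_{n,k}.
$$

The right side is a finite sum of jointly measurable terms, so it also bounds $T_n^*$ almost surely.

Now average over the weights as well, and let $C$ be the event that two of the indices coincide. By A1, the law of $(I_1,\ldots,I_k)$ is invariant under relabeling of $\{1,\ldots,n\}$, and so is the event $C$. Hence given $C^c$ the tuple is uniform among tuples of distinct indices, and given $C$ each $I_j$ is uniform on $\{1,\ldots,n\}$. Bounding $H_k$ by $k^{-1}\sum_jG(X_{I_j})$ on $C$ gives

$$
E_WE_IH_k(X_{I_1},\ldots,X_{I_k})\le U_{n,k}+\Pr(C)\,\mathbb P_nG .
$$

Finally, $\Pr(C)\le\binom k2E\sum_i(W_{ni}/n)^2\le\binom k2E\max_i(W_{ni}/n)$. ∎

The bound on $\Pr(C)$ is the familiar way of comparing sampling with and without replacement; see Freedman (1977). The next inequality is due to Fromont (2007); see also Maillard and Saumard (2026), Section 2. We prove it for outer expectations.

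**Lemma 2.2** *(Lower bound). If A1, A2 and (2) hold, then*

$$
ET_n^*\ge\tfrac12E|\xi_{n1}|\;E\|\mathbb P_n-P\|^*.
$$

**Proof** Let $Z_i=\delta_{X_i}-P$ and $\varphi(a)=E^*\|\sum_ia_iZ_i\|$ for $a\in\mathbb R^n$. By (2), $\varphi$ is a finite seminorm, hence convex and continuous. Integrate the cover of $\|\sum_ia_iZ_i\|$ over those $X_i$ for which $a_i<0$. Since $EZ_i(f)=0$, the resulting measurable function dominates $|\sum_ia_i^+Z_i(f)|$ for every $f$. Thus $\varphi(a)\ge\varphi(a^+)$.

Write $\xi=(\xi_{n1},\ldots,\xi_{nn})$. For each fixed $z$, the function $nT_n^*$ is a measurable majorant of $\|\sum_i\xi_{ni}Z_i\|$, because $\sum_i\xi_{ni}=0$. Fubini's theorem, Jensen's inequality and (1) now give

$$
nET_n^*\ge E\varphi(\xi)\ge E\varphi(\xi^+)\ge\varphi(E\xi^+)=\tfrac12E|\xi_{n1}|\,\varphi(1,\ldots,1).\qquad∎
$$

The third lemma assumes no integrability. Only the case $r=t=1$ is needed in Section 3.

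**Lemma 2.3** *(Integrability). Suppose that A1 and A2 hold and that $E|\xi_{n1}|\ge4c>0$ for all $n\ge n_0$. Let $r\ge1$ and $t>0$. If, almost surely,*

$$
P_W(nT_n^*>tn^{1/r})<c/2 \tag{3}
$$

*for all sufficiently large $n$, then (2) holds with $PG^r<\infty$.*

**Proof** Let $n\ge n_0$. Since $\xi_{nn}^-\le1$, (1) gives $2c\le E\xi_{nn}^-\le c+P_W(|\xi_{nn}|\ge c)$. So $P_W(|\xi_{nn}|\ge c)\ge c$.

Put $D(x,y)=\|\delta_x-\delta_y\|$ and $q_n=(P\times P)(cD^*>2tn^{1/r})$. Fix the first $n-1$ observations, and let $B$ be the measurable set of values of $X_n$ for which (3) holds. Take $x,y\in B$. The two corresponding events in (3) have total probability less than $c$. Hence there is a single $z$ at which $|\xi_{nn}|\ge c$ and $nT_n\le tn^{1/r}$, both for $X_n=x$ and for $X_n=y$. The two weighted sums differ by $\xi_{nn}(\delta_x-\delta_y)$, so $cD(x,y)\le2tn^{1/r}$. As this holds on all of $B\times B$,

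$$
P(B)^2\le1-q_n\le e^{-q_n},
$$

whatever the first $n-1$ observations are.

Choose $m\ge n_0$ such that, with probability $p>0$, (3) holds for all $n\ge m$. Integrating out $X_N,X_{N-1},\ldots,X_m$ in turn, we get

$$
p\le P^\infty\big(\text{(3) holds for }m\le n\le N\big)\le\exp\Big(-\frac12\sum_{n=m}^Nq_n\Big)\qquad\text{for every }N\ge m.
$$

Therefore $\sum_nq_n<\infty$, which says that $(D^*)^r$ is integrable. In particular $\iint|f(x)-f(y)|\,dP(x)\,dP(y)<\infty$, so each $f\in\mathcal F$ is integrable. The function $G(x)=\int D^*(x,y)\,dP(y)$ dominates every $|f(x)-Pf|$, and $PG^r<\infty$ by Jensen's inequality. ∎

The product estimate above is the usual proof of a conditional Borel-Cantelli lemma. Giné and Zinn (1990) and Wellner (1999) also obtain the moment from a Borel-Cantelli argument, after first bounding the largest observation.

## 3 The bootstrap Glivenko-Cantelli theorem

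We need two more conditions on the weights:

**A3.** $\max_{i\le n}W_{ni}/n\to0$ in probability.

**A4′.** $\liminf_nE|W_{n1}-1|>0$.

Condition A4 of Wellner (1999) requires that $E|W_{n1}-1|$ converge to a positive limit and that $\limsup_nE|W_{n1}-1|^2<\infty$. It implies A4′, so the following result contains his Theorem 3.3.

Let $BL_1(\mathbb R)$ be the set of 1-Lipschitz maps $h:\mathbb R\to[0,1]$. Since $T_n$ may be infinite, set $h(\infty)=\limsup_{s\to\infty}h(s)$.

**Theorem 3.1** *(Glivenko-Cantelli theorem for exchangeable weights). Under A1-A3 and A4′, the following are equivalent:*

*(a) $P^*\|f-Pf\|_{\mathcal F}<\infty$, and $\|\mathbb P_n-P\|^*\to0$ in probability.*

*(b) For $P^\infty$-almost every data sequence, $T_n^*=\|\widehat{\mathbb P}_n^W-\mathbb P_n\|^*\to0$ in $P_W$-probability; and $E_Wh(T_n)^*-E_Wh(T_n)_*\to0$ almost surely for each $h\in BL_1(\mathbb R)$.*

*Either condition implies*

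$$
E_WT_n^*\to0\quad\text{almost surely}, \tag{4}
$$

*and hence $E_W\|\widehat{\mathbb P}_n^W-\mathbb P_n\|\to0$ outer almost surely.*

We use the classical strong law for U-statistics (Hoeffding (1961); see Serfling (1980), Section 5.4): if $H$ is a $P^k$-integrable function on $\mathcal X^k$, then the average of $H(X_{i_1},\ldots,X_{i_k})$ over tuples of distinct indices in $\{1,\ldots,n\}$ converges almost surely to $P^kH$.

**Proof** We start with a truncation which serves in both directions. Suppose that (2) holds and that $V_n$ is measurable with $0\le V_n\le\sum_ip_{ni}G(X_i)$ almost surely, where $(p_{n1},\ldots,p_{nn})$ is a probability vector depending only on $z$. Then for every $M>0$ we have $(V_n-M)^+\le\sum_ip_{ni}(G(X_i)-M)^+$, and so

$$
EV_n\le E(V_n\wedge M)+P(G-M)^+. \tag{5}
$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $V_n\to0$ in probability implies $EV_n\to0$.

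*(a) implies (4).* By A3 and bounded convergence, $E\max_i(W_{ni}/n)\to0$. By the strong law, $U_{n,k}\to E\|\mathbb P_k-P\|^*$ and $\mathbb P_nG\to PG$ almost surely. So Lemma 2.1 gives, almost surely,

$$
\limsup_{n\to\infty}E_WT_n^*\le2E\|\mathbb P_k-P\|^*\qquad\text{for every }k.
$$

The right side tends to $0$ as $k\to\infty$, by (a) and (5) with uniform $p_{ni}$.

*(4) implies (b).* The first part of (b) follows by Markov's inequality. For the second, $h(T_n)$ lies between the measurable functions $h(0)\pm T_n^*$, so $0\le h(T_n)^*-h(T_n)_*\le2T_n^*$ almost surely.

*(b) implies (a).* Since $P_W(T_n^*>1)\to0$ almost surely, A4′ and Lemma 2.3 with $r=t=1$ give (2). By bounded convergence, $T_n^*\to0$ in probability under $P^\infty\times Q$. Moreover, almost surely,

$$
\frac12T_n^*\le\sum_{i=1}^n\frac{W_{ni}+1}{2n}\,G(X_i),
$$

so (5) yields $ET_n^*\to0$. By Lemma 2.2 and A4′, $E\|\mathbb P_n-P\|^*\to0$. ∎

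**Remark 3.2** The theorem remains true if the first part of (b) is stated for $T_n$ in place of $T_n^*$. For fixed data, $T_n$ is a lower semicontinuous function of the weights, hence measurable in $z$. With $h(s)=|s|\wedge1$, the modified condition gives $E_Wh(T_n)_*\le E_Wh(T_n)\to0$, and therefore $E_Wh(T_n)^*\to0$, almost surely. Since $h(T_n)^*=T_n^*\wedge1$ almost surely, (b) follows.

**Remark 3.3** Consider the $m$ out of $n$ bootstrap with $m\le n$ and $m\to\infty$. Its weights are $n/m$ times a multinomial vector with $m$ trials and $n$ equally likely cells. Here $E\sum_i(W_{ni}/n)^2\le1/m+1/n$, and $E|W_{n1}-1|\ge2(1-1/n)^m\ge1/2$ for $n\ge2$. So Theorem 3.1 applies, and $m=n$ is Efron's bootstrap. On the other hand $E|W_{n1}-1|^2=(n-1)/m$, so the original condition A4 fails when $m=o(n)$.

## 4 Bootstrap Donsker theorems: the envelope condition

Wellner (1999, Section 4) also proved that an almost sure bootstrap Donsker theorem forces the centered envelope to be square integrable. This follows from the case $r=2$ of Lemma 2.3. We do not take up his further conjecture that $\mathcal F$ must then be Donsker.

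**Corollary 4.1** *(Square integrability of the envelope). Assume A1, A2 and A4′. Let $\widehat{\mathbb G}_n^W=\sqrt n(\widehat{\mathbb P}_n^W-\mathbb P_n)$ take values in $\ell^\infty(\mathcal F)$, and let $\mathbb L$ be a Borel random element of that space. Suppose that for each 1-Lipschitz $h:\ell^\infty(\mathcal F)\to[0,1]$, almost surely,*

$$
E_Wh(\widehat{\mathbb G}_n^W)\to Eh(\mathbb L)\qquad\text{and}\qquad E_Wh(\widehat{\mathbb G}_n^W)^*-E_Wh(\widehat{\mathbb G}_n^W)_*\to0 .
$$

*Then $P^*\|f-Pf\|_{\mathcal F}^2<\infty$.*

**Proof** Take $c$ as in Lemma 2.3, choose $t>1$ with $\Pr(\|\mathbb L\|>t-1)<c/2$, and let $h(v)=(\|v\|-t+1)^+\wedge1$. On the measurable set $\{h(\widehat{\mathbb G}_n^W)^*<1\}$ we have $nT_n\le t\sqrt n$. Hence, almost surely,

$$
P_W(nT_n^*>t\sqrt n)\le E_Wh(\widehat{\mathbb G}_n^W)^*\to Eh(\mathbb L)<c/2,
$$

and Lemma 2.3 applies with $r=2$. ∎
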